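# Community Detection of Multi-Layer Attributed Networks: When Penalized Alternating Factorization Reaches the Global Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract:** The communities of a multi-layer attributed network can be estimated by factorizing its layers and attributes jointly. Liu, Wang and Liu introduced the penalized alternating factorization (PAF) algorithm for this task and proved that it converges to a critical point. We give deterministic conditions under which PAF converges linearly to a global minimizer from almost every starting point. The layers must be close to a common low-rank structure, and the attributes must have a positive margin, which may be small, and a weight in an explicit interval. The ridge parameter must be small, the coupling parameter must exceed an explicit bound, and finitely many values of one proximal parameter are excluded. In stochastic block models with at least logarithmic degrees, these conditions allow an attribute signal that tends slowly to zero. For arbitrary layers, we prove linear convergence to a local minimizer for almost every attribute matrix and starting point, under similar parameter restrictions. Both results assume at least as many attributes as communities. Examples show that the margin condition and the order of the coupling bound cannot be relaxed in general.

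**Keywords:** community detection; multi-layer attributed network; penalized alternating factorization; spurious local minima; linear convergence

## 1. Introduction

Networks describe interacting units in the social and natural sciences, and grouping these units into communities is often the first step of an analysis. The same units are frequently observed through several relations, together with a vector of attributes for each unit. Liu, Wang and Liu [1] combined these sources in one matrix factorization. Their PAF algorithm duplicates the community matrix, penalizes the difference between the copies, and solves a cycle of least squares problems. Their main theorem says that the iterates converge to a critical point. It gives no rate and does not relate the limit to the communities. Later and related results fall into four groups.

First, convergence to critical points is known for broad classes of block methods [2,3], including regularized tri-factorization [4]. The general rates depend on a Kurdyka–Łojasiewicz exponent that is usually unknown. Hu and Ye [5] obtained linear rates for least squares over smooth varieties when the entire data set is generic. Such genericity does not cover binary adjacency matrices.

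Second, many algorithms avoid strict saddles from almost every starting point [6–8]. These results do not exclude degenerate saddles or nonglobal local minimizers.

Third, a large finite penalty forces the two copies of the factor to agree in symmetric two-factor problems [9,10]. These problems have no middle factor.

Fourth, Paul and Chen [11] proved consistency of the global optimizer of a linked factorization of the layers. Agterberg [12] proved optimal estimation rates for projected gradient descent from a spectral starting point. Frandsen and Ge [13] excluded spurious local minima for a specially regularized Tucker decomposition of an exactly low-rank tensor.

To our knowledge, no earlier result gives global optimality of PAF, or excludes spurious minima of its objective for noisy layers. Our main theorem does both, under the conditions of Section 2. The attributes supply a descent direction wherever the layers alone could trap the algorithm, and they need not identify the communities themselves. Side information is known to help local message passing in a related way [14]. Our second theorem makes no assumption on the layers and requires genericity of the attributes only.

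Section 2 gives the objective and the assumptions, and Section 3 recalls the algorithm. Section 4 states the results, Section 5 examines their assumptions, and Section 6 concludes. All proofs are in Appendices A and B.

## 2. Problem Formulation

### 2.1. Multi-Layer Attributed Network

Let $A_1,\dots,A_{m^*}\in\mathbb R^{n\times n}$ be the layers, directed or undirected, and let $X\in\mathbb R^{n\times p}$ be the attribute matrix. Throughout, the number of communities satisfies $k\le\min(n,p)$, and the weights $\omega_0,\dots,\omega_{m^*}$ are positive with sum one. We write $\|\cdot\|$ for the Frobenius norm of a vector, matrix or tuple, $\|\cdot\|_2$ for the spectral norm, and $\sigma_k$ for the $k$th singular value. Sums over $m$ run from $1$ to $m^*$.

For $C\in\mathbb R^{n\times k}$, $S=(S_m)$ with $S_m\in\mathbb R^{k\times k}$, and $V\in\mathbb R^{p\times k}$, the criterion of [1] is

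$$F(C,S,V)=\sum_m\omega_m\|A_m-CS_mC^T\|^2+\omega_0\|X-CV^T\|^2 .$$

With $\Theta=(C_1,C_2,S,V)$ and $\lambda,\nu>0$, PAF minimizes

$$\mathcal H(\Theta)=\sum_m\omega_m\|A_m-C_1S_mC_2^T\|^2+\frac{\omega_0}{2}\sum_{l=1}^2\|X-C_lV^T\|^2+\lambda\|C_1-C_2\|^2+\nu\|\Theta\|^2 .$$

Put $h=\mathcal H(0)=\sum_m\omega_m\|A_m\|^2+\omega_0\|X\|^2$. Our condition on the penalties is

$$\nu\le\min(1,h),\qquad \lambda\ge h^2/\nu^2. \tag{1}$$

The function $\mathcal H$ is constant on each *orbit* $\{(C_1O,C_2O,(O^TS_mO),VO):O^TO=I_k\}$. A critical point is *second-order* if its Hessian is positive semidefinite. It is a *regular minimizer* if, in addition, the kernel of its Hessian is the tangent space of its orbit.

If $C$ has rank $k$ and $P$ is the orthogonal projector onto its columns, then $\min_{S,V}F=h-f(P)$, where

$$f(P)=\sum_m\omega_m\|PA_mP\|^2+\omega_0\|PX\|^2 .$$

Since $f$ is maximized over the Grassmann manifold of rank-$k$ projectors, its second-order critical points are those with negative semidefinite Hessian.

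### 2.2. Signal and Noise

Let $P_0$ be a rank-$k$ orthogonal projector, and let $B_m=P_0B_mP_0$ be signal matrices. In a block model, $P_0$ projects onto the span of the community indicators. Define

$$b^2=\sum_m\omega_m\|B_m\|_2^2,\qquad e^2=\sum_m\omega_m\|A_m-B_m\|_2^2,\qquad \varepsilon=2be+e^2,$$

$$\gamma=\sigma_k\Big(\sum_m\omega_m(B_mB_m^T+B_m^TB_m)\Big),\qquad \chi=\frac{2kb^2}{\gamma},\qquad \mu=\omega_0\|X\|_2^2 .$$

Thus $\gamma$ measures the joint signal of the layers, $\varepsilon$ measures their noise, and $\chi\ge k$ is a condition number. No single $B_m$ needs to have rank $k$.

Let $\ell_+$ and $\ell_-$ be the largest and smallest eigenvalues of the $p\times p$ matrix $X^T(I-P_0)X$. The *attribute margin* is

$$r=\frac{\sigma_k(P_0X)^2-(\ell_+-\ell_-)}{\|X\|_2^2}\le1 .$$

The attribute signal is compared only with the spread $\ell_+-\ell_-$ of the noise. For nearly isotropic noise, $r$ can therefore be positive even when the noise dominates the signal. Our condition on the data is

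$$\gamma>0,\qquad r>0,\qquad \frac{\chi\,\varepsilon}{c_0r^2}\le\mu\le\frac{c_0r^4\gamma}{\chi^3},\qquad c_0=10^{-8}. \tag{2}$$

The constant has not been optimized. If $\gamma,r>0$ and $\varepsilon/\gamma\le c_0^2r^6/\chi^4$, then (2) can be met by choosing the relative weight of the attributes.

## 3. Learning Algorithm

Fix $\alpha,\beta>0$. We define PAF by the minimization problems in [1] (Section 3), since the closed forms printed there contain misprints in the $\lambda$ and $\alpha$ terms.

**Algorithm 1 (PAF [1]).** From a starting point $\Theta^{(0)}$, repeat the following steps, always holding the other blocks at their latest values.

1. Minimize $\mathcal H$ over $C_1$.
2. Minimize $\mathcal H$ over $C_2$.
3. Minimize $\mathcal H+\alpha\|S-S^{(t)}\|^2$ over $S$.
4. Minimize $\mathcal H+\beta\|V-V^{(t)}\|^2$ over $V$, and call the result $\Theta^{(t+1)}$.

We exclude at most $p$ values of $\beta$ by requiring

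$$\det(4\lambda\beta I-\omega_0^2X^TX)\ne0. \tag{3}$$

"Almost every" refers to Lebesgue measure. A statement for almost every starting point thus holds with probability one for the spectral starting point of [1] plus an arbitrarily small Gaussian perturbation. Convergence is *linear* if $\|\Theta^{(t)}-\Theta^{(\infty)}\|=O(\vartheta^t)$ for some $\vartheta<1$.

## 4. Theoretical Analysis

Three propositions prepare the main theorem. The first describes the critical points of $\mathcal H$. The second applies known convergence tools to PAF. The third, which is the central step, determines the second-order critical points of $f$.

**Proposition 1.** *Assume (1). Let $\Theta$ be a critical point of $\mathcal H$, and put $M=(C_1+C_2)/2$ and $N=(C_1-C_2)/2$.*

*(a) We have $V^TV+\sum_m(S_mS_m^T+S_m^TS_m)\preceq3M^TM$. Moreover, $\|\Theta\|$ and $\lambda\|N\|$ are bounded independently of $\Theta$, $\lambda$ and $\nu$.*

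*(b) If all layers are symmetric, then $C_1=C_2$.*

*(c) If $\Theta$ is second-order and $\omega_0\sigma_k(X)>\sqrt2\,\nu$, then $M$ has rank $k$.*

**Proof.** Given in Appendix A.1. □

**Proposition 2.** *PAF converges to a critical point from every starting point. A regular minimizer is a local minimizer, and convergence to it is linear. Under (3), the limit is second-order for almost every starting point.*

**Proof.** Given in Appendix A.2. □

**Proposition 3.** *Under (2), $f$ has exactly one second-order critical point $P_*$, its global maximizer. The Hessian at $P_*$ is negative definite, and $\|P_*-P_0\|_2\le6\mu/\gamma$.*

**Proof.** Given in Appendix A.3. □

**Theorem 1.** *Assume (2). There is $\nu_0>0$, depending on the data and weights, such that the following hold whenever $0<\nu\le\nu_0$ and $\lambda\ge h^2/\nu^2$.*

*(a) The second-order critical points of $\mathcal H$ form a single orbit of regular global minimizers.*

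*(b) For all $\alpha,\beta>0$ satisfying (3), PAF converges linearly to a global minimizer of $\mathcal H$ from almost every starting point.*

*(c) At a global minimizer, $C_1$ has rank $k$, and the projector $\widehat P$ onto its columns satisfies $\|\widehat P-P_0\|_2\le7\mu/\gamma$. As $\nu\to0$, $\widehat P\to P_*$ and $F(C_1,S,V)\to\min F$, uniformly in $\lambda\ge h^2/\nu^2$.*

**Proof.** Given in Appendix A.4. □

We apply this to a multi-layer stochastic block model with $k,m^*,p$ fixed and $n\to\infty$, specified as follows.

- The membership matrix $Z\in\{0,1\}^{n\times k}$ has community proportions bounded away from zero.
- Layer $m$, directed or undirected, has independent edges with probabilities $\rho_nZ\Pi_mZ^T$. The $\Pi_m\in[0,1]^{k\times k}$ are fixed, $\sum_m(\Pi_m\Pi_m^T+\Pi_m^T\Pi_m)$ is nonsingular, and $\log n\le d:=n\rho_n\le n$.
- The attributes are $X=\theta_nZ\Omega^T+G$. Here $\Omega\in\mathbb R^{p\times k}$ is fixed of rank $k$, $0<\theta_n\le1$, and $G$ has independent $N(0,\sigma^2)$ entries with $\sigma>0$ fixed.

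**Corollary 1.** *In this model, suppose $\theta_n^{24}d\to\infty$. Give each layer the weight $\omega$, and let $\omega_0/\omega=Kd^{3/2}/(n\theta_n^4)$ for a sufficiently large constant $K$. With probability tending to one, (2) holds and Theorem 1 applies. Moreover, optimal $k$-means on the rows of an orthonormal basis matrix for $\widehat P$ then misclassifies a fraction $O(\theta_n^{-8}d^{-1})$ of the nodes.*

**Proof.** Given in Appendix A.5. □

With these weights, the case $\rho_n=\theta_n=1$ covers all five simulation models of [1] as $n\to\infty$. The corollary also allows $\theta_n\to0$, where the attribute distributions of different communities become indistinguishable.

Without any community structure, a local statement remains true.

**Theorem 2.** *Fix arbitrary layers, weights and $\alpha,\beta,\lambda,\nu>0$. For almost every $X$ satisfying (1) and $\omega_0\sigma_k(X)>\sqrt2\,\nu$, every second-order critical point of $\mathcal H$ is a regular minimizer, and PAF converges linearly to one of them from almost every starting point.*

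**Proof.** Given in Appendix A.6. □

For undirected layers, Proposition 1(b) shows that the limits in both theorems have $C_1=C_2$ exactly.

## 5. Study of the Assumptions

The following examples have $n=p=2$ and use the adjacency matrices

$$A'=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad A''=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

They are verified in Appendix B.

**I. No negative margin can be allowed.** Take $k=1$, the single noiseless layer $A'=P_0$, and $X=\operatorname{diag}(x,y)$ with $0<x<y$ and $\omega_0y^2<\omega_1$. Then $r=x^2/y^2-1$ can be arbitrarily close to zero. For all small $\nu$ and every $\lambda$, PAF converges to a nonglobal local minimizer from a nonempty open set.

**II. The bound $h^2/\nu^2$ is optimal up to a constant factor.** Take $k=2$, the single layer $A''$, $X=I$ and $\omega_0\le1/2$. Condition (2) holds when $\omega_0$ is small. Let $\nu\le\min(1/100,\omega_0/20)$ and $\lambda\le10^{-6}h^2/\nu^2$. From a nonempty open set, PAF converges to a point that has $C_1\ne C_2$ and is not a global minimizer.

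**III. Theorem 2 has exceptional attribute matrices.** Take $k=1$, the layers $A',A',A''$, $X=I$, and all weights $1/4$. Assume $\nu\le1/10$, (1) and (3). From almost every starting point, the convergence is not linear.

## 6. Conclusions

Under (2) and the stated parameter restrictions, the critical point reached by PAF from almost every start is a global minimizer, is approached linearly, and estimates the community subspace. For arbitrary layers and generic attributes, Theorem 2 retains linear convergence to a local minimizer.

Our results are not iteration-complexity bounds. The threshold $\nu_0$ comes from a compactness argument, and we do not bound the linear rate, which may be slow for large $\lambda$. Nor do we claim that the error rate in Corollary 1 is statistically optimal. Quantitative versions, and the case $p<k$, remain open.

## Appendix A. Proofs of the Theoretical Results

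We use the coordinates $(M,N,S,V)$. Put $\kappa=4\lambda+2\nu$, $\tau=h/\nu$ and $R_m=A_m-C_1S_mC_2^T$. Then $\mathcal H=L+Q$, where

$$L=\sum_m\omega_m\|R_m\|^2+\omega_0\|X-MV^T\|^2+\omega_0\|NV^T\|^2,$$

$$Q=2\nu\|M\|^2+\kappa\|N\|^2+\nu\|S\|^2+\nu\|V\|^2 .$$

For invertible $g$, the loss $L$ is invariant under $(M,N,S_m,V)\mapsto(Mg,Ng,g^{-1}S_mg^{-T},Vg^{-T})$. The corresponding tangent vectors are

$$\xi_G=(MG,\;NG,\;(-GS_m-S_mG^T),\;-VG^T),\qquad G\in\mathbb R^{k\times k}.$$

Under (1), we have $\tau\ge1$ and $\kappa>4\tau^2$. Hence the form

$$\psi(x,y)=(\kappa-\tau\sqrt\nu)x^2-2\tau\sqrt\nu\,xy+\tfrac{\nu}{2}y^2$$

is positive definite. We also use $\sqrt{h\tau}=\tau\sqrt\nu$.

### Appendix A.1. Proof of Proposition 1

(a) Stationarity in $S_m$, $V$ and $N$ reads

$$\nu S_m=\omega_mC_1^TR_mC_2,\qquad V\big[\omega_0(M^TM+N^TN)+\nu I\big]=\omega_0X^TM, \tag{A1}$$

$$\kappa N=\sum_m\omega_m(R_mC_2S_m^T-R_m^TC_1S_m)-\omega_0NV^TV. \tag{A2}$$

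Stationarity along all $\xi_G$ gives

$$W:=V^TV+\sum_m(S_mS_m^T+S_m^TS_m)=2M^TM+\frac\kappa\nu N^TN. \tag{A3}$$

By (A1), $\nu\|S_m\|^2=\omega_m\langle R_m,A_m-R_m\rangle$. Therefore $\nu\|S_m\|^2\le\omega_m\|A_m\|^2/4$, and both $R_m$ and $A_m-R_m$ have norm at most $\|A_m\|$. The same argument for $V$ gives $\nu\|V\|^2\le\omega_0\|X\|^2/4$ and $\sum_l\|C_lV^T\|^2\le2\|X\|^2$. Together with the trace of (A3), these yield

$$\sum_m\omega_m^2\|R_m\|^2\le h,\qquad \|S\|^2+\|V\|^2\le\frac\tau4,\qquad \|M\|^2\le\frac\tau4,\qquad \|C_1\|^2+\|C_2\|^2\le\frac\tau2,\qquad \|N\|^2\le\frac h{2\kappa}. \tag{A4}$$

Apply (A2) to a vector $u$. The Cauchy–Schwarz inequality gives

$$\kappa^2\|Nu\|^2\le\big[h(\|C_1\|^2+\|C_2\|^2)+\|N\|^2\|V\|^2\big]u^TWu\le h\tau\,u^TWu .$$

Thus $(\kappa/\nu)N^TN\preceq W/4$, and (A3) gives $M^TM\succeq3W/8$. This proves the first assertion.

Also $N^TN\preceq W/16$, so $C_l^TC_l\succeq(\sqrt{3/8}-1/4)^2W\succeq W/9$. Since $W$ dominates $S_mS_m^T$, $S_m^TS_m$ and $V^TV$, we obtain

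$$\|S_m\|_2^6\le81\|C_1S_mC_2^T\|^2\le81\|A_m\|^2,\qquad \|V\|_2^4\le9\|X\|^2 .$$

Now (A3) bounds $M$ and $N$, and then (A2) bounds $\kappa N$.

(b) Write $S_m=\bar S_m+T_m$ with $\bar S_m$ symmetric and $T_m$ skew. Suppressing $m$, expand

$$D(t)=(M+tN)(\bar S+tT)(M-tN)^T=D_0+tD_1+t^2D_2+t^3D_3 .$$

Because $D(t)^T=D(-t)$, the skew part of $R$ is $-(D_1+D_3)$. Hence

$$-\langle R,D'(1)\rangle=\|D_1+D_3\|^2-2\langle R,D_2+D_3\rangle,\qquad D_2+D_3=NTM^T-MTN^T-NSN^T .$$

The derivative of $\mathcal H$ along $(0,N,T,0)$ vanishes, so (A4) gives

$$0\ge\kappa\|N\|^2+\nu\|T\|^2-2\sqrt h\,\big(2\|M\|\|N\|\|T\|+\|S\|\|N\|^2\big)\ge\psi(\|N\|,\|T\|).$$

Therefore $N=0$.

(c) Suppose $Mu=0$ for a unit vector $u$. By (a) and (A3), the matrices $N,V,S_m,S_m^T$ also annihilate $u$. Since $MV^T$ has rank less than $k$, there are unit vectors $a,v$ with $a^T(X-MV^T)v\ge\sigma_k(X)$. Replace $M$ by $M+tau^T$ and $V$ by $V+\sqrt2\,tvu^T$. The network terms do not change, and the change in $\mathcal H$ is at most

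$$t^2\big(4\nu-2\sqrt2\,\omega_0\sigma_k(X)\big)+O(t^4). \tag{A5}$$

This contradicts second-order criticality. □

### Appendix A.2. Proof of Proposition 2

In each block, $\mathcal H$ is quadratic with Hessian at least $2\nu I$. Hence

$$\mathcal H(\Theta^{(t)})-\mathcal H(\Theta^{(t+1)})\ge\nu\|\Theta^{(t+1)}-\Theta^{(t)}\|^2. \tag{A6}$$

The iterates are bounded because $\mathcal H\ge\nu\|\Theta\|^2$. The block optimality conditions and local Lipschitz continuity of $\nabla\mathcal H$ then give

$$\|\nabla\mathcal H(\Theta^{(t+1)})\|\le K_1\|\Theta^{(t+1)}-\Theta^{(t)}\|. \tag{A7}$$

For a polynomial objective, a bounded sequence satisfying (A6) and (A7) converges to a critical point ([2], Theorem 2.9). This is the argument of [1].

Near the orbit of a regular minimizer with value $\mathcal H_*$, Taylor expansion in the normal directions gives $0\le\mathcal H-\mathcal H_*\le K_2\|\nabla\mathcal H\|^2$. If the iterates converge to this orbit, the gaps $g_t=\mathcal H(\Theta^{(t)})-\mathcal H_*$ eventually satisfy $g_{t+1}\le K_1^2K_2(g_t-g_{t+1})/\nu$. They decay geometrically, and (A6) gives linear convergence of the iterates.

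For the last assertion we use Theorems 2 and 6 of [8]. If a $C^1$ map has an invertible Jacobian almost everywhere, then preimages of null sets are null. Moreover, only a null set of points converges under iteration to fixed points where the Jacobian has spectral radius greater than one.

A sweep of PAF ignores the old $C_1$, so it defines a real analytic map $\Psi$ of $(C_2,S,V)$. Its linearization at zero is

$$(\lambda+\nu)C_1^+=\lambda C_2+\tfrac{\omega_0}2XV,\qquad(\lambda+\nu)C_2^+=\lambda C_1^++\tfrac{\omega_0}2XV,$$

$$(\alpha+\nu)S^+=\alpha S,\qquad(\beta+\nu)V^+=\tfrac{\omega_0}2X^T(C_1^++C_2^+)+\beta V .$$

If $(C_2^+,S^+,V^+)=0$, then $S=0$ and $(4\lambda\beta I-\omega_0^2X^TX)V=0$. By (3), $V=0$, and then $C_2=0$. The analytic function $\det D\Psi$ is therefore nonzero almost everywhere.

To check instability, we follow the quadratic-form argument of [6]. Let the Hessian $\mathbf H$ at a critical point have a negative eigenvalue. Let $\mathbf D\succ0$ be its block diagonal, $\mathbf L$ its strictly lower block triangle, and $\mathbf P=\operatorname{diag}(0,0,2\alpha I,2\beta I)$. The Jacobian $J$ of the full sweep satisfies $(\mathbf D+\mathbf L+\mathbf P)(Jx-x)=-\mathbf Hx$. With $q(x)=x^T\mathbf Hx$, it follows that

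$$q(Jx)-q(x)=-(Jx-x)^T(\mathbf D+2\mathbf P)(Jx-x)\le-c\|\mathbf Hx\|^2\le-c'|q(x)|$$

for constants $c,c'>0$. If $q(x)<0$, then $|q(J^tx)|$ grows geometrically, so $J$ has spectral radius greater than one. Since $J$ and $D\Psi$ have the same nonzero eigenvalues, the quoted theorem applies. □

### Appendix A.3. Proof of Proposition 3

For a projector $P=UU^T$ with $U^TU=I_k$ and a symmetric matrix $D$, put

$$Y=\omega_0XX^T,\qquad \Gamma=\sum_m\omega_m(A_mPA_m^T+A_m^TPA_m)+Y\succeq0,\qquad \mathcal J(D)=\sum_m\omega_m\operatorname{tr}(DA_mDA_m^T).$$

Define $\Gamma_0$ and $\mathcal J_0$ by replacing $A_m$ with $B_m$ and omitting $Y$. Then $\Gamma_0=P_0\Gamma_0P_0$ and $\mathcal J_0(D)=\mathcal J_0(P_0DP_0)$. Since (2) implies $2\varepsilon\le\mu$,

$$\|\Gamma-\Gamma_0-Y\|_2\le2\varepsilon,\qquad\|\Gamma-\Gamma_0\|_2\le2\mu,\qquad|\mathcal J(D)-\mathcal J_0(D)|\le\varepsilon\|D\|^2 .$$

Along the geodesic with velocity $\Delta U^T+U\Delta^T$, where $U^T\Delta=0$, we have $f'=2\langle\Gamma U,\Delta\rangle$ and

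$$\tfrac12f''=\operatorname{tr}(\Delta^T\Gamma\Delta)-\operatorname{tr}(\Delta U^T\Gamma U\Delta^T)+\mathcal J(\Delta U^T+U\Delta^T). \tag{A8}$$

Let $P$ be second-order critical. Then $\Gamma$ commutes with $P$. For a unit vector $u$ in the range of $P$ and $w\in\ker P$ with $\|w\|\le1$, the choice $\Delta=wu^TU$ gives

$$w^T\Gamma w+\mathcal J_0(wu^T+uw^T)\le u^T\Gamma u+2\varepsilon. \tag{A9}$$

*Step 1: every principal angle is near $0$ or $\pi/2$.* Choose orthonormal bases $(z_i)$ and $(u_i)$ of the ranges of $P_0$ and $P$ such that $z_i^Tu_j=c_i\delta_{ij}$ and $c_1\ge\dots\ge c_k\ge0$. Put $s_i=\sqrt{1-c_i^2}$. If $s_i>0$, write $z_i=c_iu_i+s_iw_i$. Then $w_i\in\ker P$ is a unit vector with $P_0w_i=s_iz_i$. If $s_i=0$, put $w_i=0$. The symmetric array

$$t_{ij}=\sum_m\omega_m\big[(z_i^TB_mz_j)^2+(z_j^TB_mz_i)^2\big]$$

satisfies $\sum_jt_{ij}\ge\gamma$ and $\gamma_i:=z_i^T\Gamma_0z_i=\sum_jt_{ij}c_j^2$.

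The identity $w_i^T\Gamma u_i=0$ gives

$$c_is_i\gamma_i\le2\mu. \tag{A10}$$

The form $\mathcal J_0$ is nonnegative on multiples of $z_iz_i^T$. Hence (A9) with $(u_i,w_i)$ gives $(s_i^2-c_i^2)\gamma_i\le5\mu$. Treating $s_i\le c_i$ and $s_i>c_i$ separately and using (A10), we obtain

$$s_i^2\gamma_i\le7\mu,\qquad w_i^T\Gamma w_i\le9\mu. \tag{A11}$$

Consequently

$$\gamma\sum_ic_i^2s_i^2\le\sum_{i,j}t_{ij}c_i^2s_i^2(c_j^2+s_j^2)\le\sum_{i,j}t_{ij}(s_i^2c_j^2+c_i^2s_j^2)=2\sum_is_i^2\gamma_i\le14k\mu .$$

Thus $\sum_ic_i^2s_i^2\le\eta^2$, where $\eta=\sqrt{14k\mu/\gamma}\le\sqrt{14c_0}\,r^2/\chi$.

*Step 2: the attributes exclude angles near $\pi/2$.* Drop the index $k$ from $z_k,u_k,w_k,c_k,s_k$, and suppose $c\le1/\sqrt2$. Then $c\le\sqrt2\,\eta$. Write $P_0^\perp=I-P_0$ and define

$$a=z^TYz,\qquad q=az+P_0^\perp Yz,\qquad v=q/\|q\| .$$

We show that rotating $u$ towards $v$ violates (A9).

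The definition of $r$ gives $a\ge r\mu+\omega_0(\ell_+-\ell_-)>0$. Also $q^TYz=\|q\|^2\ge a^2+a\omega_0\ell_-$. The Cauchy–Schwarz inequality for $Y$ therefore yields

$$v^TYv\ge\|q\|^2/a\ge r\mu+\omega_0\ell_+. \tag{A12}$$

Next we show that $v$ is nearly in $\ker P$. We have $P_0^\perp u_i=s_i^2u_i-c_is_iw_i$, $z=cu+sw$, $P_0^\perp\Gamma_0=0$ and $u_i^T\Gamma w=0$. Hence

$$u_i^TP_0^\perp\Gamma z=c\,u_i^TP_0^\perp(\Gamma-\Gamma_0)u-s\,c_is_i\,w_i^T\Gamma w .$$

By (A11) and $\Gamma\succeq0$, we have $|w_i^T\Gamma w|\le9\mu$. Thus $\|PP_0^\perp\Gamma z\|\le2\mu c+9\mu\eta\le12\mu\eta$, and so $\|PP_0^\perp Yz\|\le12\mu\eta+2\varepsilon$. Since $\|Pz\|=c$ and $\|q\|\ge a\ge r\mu$,

$$\|Pv\|\le\delta:=\frac{14\eta+2\varepsilon/\mu}{r}.$$

We now bound the three terms of (A9) for $u$ and $\tilde w=(I-P)v$. First, (A12) gives

$$\tilde w^T\Gamma\tilde w\ge\tilde w^TY\tilde w\ge r\mu+\omega_0\ell_+-2\delta\mu .$$

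Second, $P_0u$ and $P_0v$ are multiples of $z$, so $\mathcal J_0(vu^T+uv^T)\ge0$. The compressions of $vu^T+uv^T$ and $\tilde wu^T+u\tilde w^T$ by $P_0$ have norms at most $2c$ and differ by at most $2c\delta$. Therefore

$$\mathcal J_0(\tilde wu^T+u\tilde w^T)\ge-8b^2c^2\delta\ge-112\chi\delta\mu .$$

Third, (A10) gives $c^2\gamma_k\le4\eta\mu$. Comparing $u$ with $P_0^\perp u$ gives $u^TYu\le\omega_0\ell_++2c\mu$. Thus

$$u^T\Gamma u\le\omega_0\ell_++7\eta\mu+2\varepsilon .$$

Substituting in (A9) and using (2), we find

$$r\le114\chi\delta+7\eta+4\varepsilon/\mu\le116\chi\delta\le116\big(14\sqrt{14c_0}+2c_0\big)r<r,$$

a contradiction. Hence every $c_i$ exceeds $1/\sqrt2$, and $\gamma_k\ge\gamma/2$. By (A10), $\|P-P_0\|_2=s_k\le6\mu/\gamma$.

*Step 3: uniqueness.* We use local geodesic concavity; a similar local argument appears in [12]. Let $P$ now be any projector with $\|P-P_0\|_2\le\delta_0:=18\mu/\gamma$. Then $\|P_0\Delta\|\le\delta_0\|\Delta\|$, $\|\Gamma_0\|_2\le2b^2$, and $U^T\Gamma_0U\succeq(1-\delta_0^2)^2\gamma I$. By (A8) and (2),

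$$\tfrac12f''\le-\big[(1-\delta_0^2)^2\gamma-6b^2\delta_0^2-5\mu\big]\|\Delta\|^2\le-\tfrac\gamma2\|\Delta\|^2 .$$

Suppose there were two second-order critical points. A shortest geodesic between them stays within $12\mu/\gamma$ of the first in spectral norm, and so within $\delta_0$ of $P_0$. Along it, $f$ is strictly concave and has zero derivative at both ends, which is impossible. A global maximizer exists by compactness, and it is therefore the only second-order critical point. □

### Appendix A.4. Proof of Theorem 1

As $\nu\to0$, the objective acquires the noncompact symmetry of $L$. We introduce coordinates that separate these directions, and then transfer Proposition 3 to $\mathcal H$.

*Step 1: rescaled equations.* Let $U(\zeta)$ be a smooth orthonormal frame over a chart of the Grassmann manifold about $P_*$. Suppose $M$ has rank $k$ and its column space lies in this chart. By polar decomposition, the orbit of $\Theta$ contains exactly one point of the form

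$$M=U(\zeta)\Lambda^{1/2},\qquad N=\tilde N/\kappa,\qquad S_m=\Lambda^{-1/2}\tilde S_m\Lambda^{-1/2},\qquad V=\tilde V\Lambda^{-1/2},\qquad\Lambda\succ0 .$$

With $y=(\zeta,\tilde S,\tilde V)$, the triple $(y,\Lambda,\tilde N)$ gives smooth coordinates transverse to the orbits. In these coordinates,

$$\mathcal H=F_0(y)+\nu\,q(y,\Lambda)+\kappa^{-1}\big[\|\tilde N\|^2+\mathcal E(y,\Lambda,\tilde N,\kappa^{-1})\big].$$

Here $\mathcal E$ is smooth, it is linear in $\tilde N$ when its last argument is zero, and

$$F_0=h-f(UU^T)+\sum_m\omega_m\|\tilde S_m-U^TA_mU\|^2+\omega_0\|\tilde V-X^TU\|^2, \tag{A13}$$

$$q=2\operatorname{tr}\Lambda+\operatorname{tr}(\tilde V\Lambda^{-1}\tilde V^T)+\sum_m\operatorname{tr}(\tilde S_m^T\Lambda^{-1}\tilde S_m\Lambda^{-1}).$$

The critical point equations become

$$\nabla F_0+\nu\,\partial_yq+\kappa^{-1}\partial_y\mathcal E=0,\qquad\partial_\Lambda q+(\kappa\nu)^{-1}\partial_\Lambda\mathcal E=0,\qquad2\tilde N+\partial_{\tilde N}\mathcal E=0. \tag{A14}$$

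They depend smoothly on $\pi=(\nu,\kappa^{-1},(\kappa\nu)^{-1})$. Under (1), $\pi\to0$ as $\nu\to0$, uniformly in $\lambda$.

Let $y_*$ correspond to $P_*$, with the squares in (A13) equal to zero. Proposition 3 gives $\nabla^2F_0(y_*)\succ0$.

For $q$ we use the convexity argument of Kempf and Ness [15]. Along $\Lambda(t)=ge^{tD}g^T$, with $g$ invertible and $D\ne0$ diagonal, $q$ is a nonnegative combination of exponentials in $t$. Its second derivative is positive because of the term $2\operatorname{tr}\Lambda$. Such curves join any two positive definite matrices and realize every tangent direction. Hence $q(y_*,\cdot)$ has at most one critical point, and its Hessian there is positive definite.

At $\pi=0$, system (A14) therefore has at most one solution with $y=y_*$. The Jacobian at such a solution is block triangular with diagonal blocks $\nabla^2F_0$, $\partial_\Lambda^2q$ and $2I$, so it is invertible.

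*Step 2: all second-order critical points approach this solution.* Take $\nu_j\to0$, $\lambda_j\ge h^2/\nu_j^2$, and second-order critical points $\Theta_j$. Such points exist because $\mathcal H$ is coercive. By Proposition 1(a), any subsequence has a further subsequence along which $(M_j,\kappa_jN_j,S_j,V_j)$ converges. In particular, $N_j\to0$.

Restricting gradients and Hessians to directions that fix $N$ shows that the limit $(M,S,V)$ is second-order critical for $F$. It also satisfies the matrix inequality in Proposition 1(a). Since $r>0$, we have $\sigma_k(X)>0$. The computation (A5) with $\nu=0$ then shows that $M$ has rank $k$.

Formula (A13) holds in a chart about any projector. It shows that the projector onto the columns of $M$ is second-order critical for $f$ and that the squares vanish. By Proposition 3, the limit has $y=y_*$. Passing to the limit in (A14) proves that the solution described in Step 1 exists. It also proves that the coordinates of every such sequence converge to that solution.

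*Step 3: conclusion.* By the implicit function theorem, for small $\pi$ the system (A14) has exactly one solution in a fixed neighborhood of the limiting solution, and its Jacobian is invertible. By Step 2, there is $\nu_0\le\min(1,h)$ such that all second-order critical points have coordinates in this neighborhood when $\nu\le\nu_0$ and $\lambda\ge h^2/\nu^2$. They therefore form one orbit, which contains the global minimizers.

The Jacobian of (A14) is the transverse Hessian of $\mathcal H$ with its rows rescaled. Hence these minimizers are regular, which proves (a). Proposition 2 gives (b). Step 2 gives $\widehat P\to P_*$ and $F(C_1,S,V)\to h-f(P_*)=\min F$. After decreasing $\nu_0$, part (c) follows from Proposition 3. □

### Appendix A.5. Proof of Corollary 1

Let $P_0$ project onto the columns of $Z$, and let $B_m=\rho_nZ\Pi_mZ^T$. The assumptions give $b^2\asymp\gamma\asymp\omega d^2$ and $\chi=O(1)$.

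By Theorem 5.2 of [16], a graph with independent edges of probability at most $d/n$, where $d\gtrsim\log n$, satisfies $\|A-\mathbb EA\|_2=O(\sqrt d)$ with probability tending to one. For a directed layer, we apply this to the associated bipartite graph on $2n$ nodes. Diagonal entries contribute $O(1)$. Hence $\varepsilon=O(\omega d^{3/2})$.

We also have $\|P_0G\|_2=O_{\mathbb P}(1)$ and $G^T(I-P_0)G=\sigma^2nI+O_{\mathbb P}(\sqrt n)$. Since $\theta_n^2\sqrt n\to\infty$, with probability tending to one,

$$\|X\|_2^2\asymp n,\qquad r\gtrsim\theta_n^2,\qquad\mu\asymp K\omega d^{3/2}\theta_n^{-4}.$$

Thus $\varepsilon/(r^2\mu)=O(1/K)$ and $\mu/(r^4\gamma)=O(K\theta_n^{-12}d^{-1/2})\to0$. This proves (2) for large $K$.

By Theorem 1(c), there are orthonormal basis matrices $\widehat U$ and $U_0$ for $\widehat P$ and $P_0$ with $\|\widehat U-U_0\|^2=O(\theta_n^{-8}d^{-1})=o(1)$. The rows of $U_0$ are constant within communities, and distinct rows are at least $n^{-1/2}$ apart. For communities of size proportional to $n$, Lemma 5.3 of [16] then bounds the misclassified fraction of $k$-means by $O(\|\widehat U-U_0\|^2)$. □

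### Appendix A.6. Proof of Theorem 2

Sard's theorem is the standard route to generic nondegeneracy; compare [5]. Here only $X$ may be perturbed, so it controls only $\Phi(\Theta)=MV^T$. A separate estimate handles the remaining directions.

*Step 1: consequences of genericity.* Apart from a constant, $X$ enters $\mathcal H$ only through $-2\omega_0\langle X,\Phi\rangle$. For each $s\le k$, consider the pairs $(\Theta,X)$ such that $\Theta$ is second-order critical and $\Phi$ has rank $s$. This set is semialgebraic, so it is a finite union of smooth manifolds [17]. By Sard's theorem, almost every $X$ is a regular value of the projection from each of these manifolds.

Fix such an $X$ satisfying the hypotheses, and a second-order critical point with Hessian $\mathbf H$. Every $\dot X$ lifts to a tangent vector $(\dot\Theta,\dot X)$ of the corresponding manifold. Differentiating $\nabla\mathcal H=0$ gives

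$$\mathbf H\dot\Theta=2\omega_0(D\Phi)^*\dot X. \tag{A15}$$

Hence $\ker\mathbf H\subseteq\ker D\Phi$. Moreover, $D\Phi\,\dot\Theta$ is tangent to the manifold of rank-$s$ matrices.

By Proposition 1(c), $M$ has rank $k$. Suppose $s<k$. Choose $a\ne0$ in the column space of $M$ with $a^T\Phi=0$, and $v\ne0$ with $\Phi v=0$. Then $\dot X=av^T$ is normal to the rank-$s$ manifold, so (A15) gives $\langle\dot\Theta,\mathbf H\dot\Theta\rangle=0$. Since $\mathbf H\succeq0$, it follows that $\mathbf H\dot\Theta=0$ and $(D\Phi)^*\dot X=0$. The $V$ component of the last equation is $va^TM=0$, a contradiction. Thus $V$ also has rank $k$.

*Step 2: the kernel.* Let $\xi\in\ker\mathbf H$. Since $D\Phi\,\xi=0$ and $M,V$ have rank $k$, we can write $\xi=\xi_G+\xi'$ with $\xi'=(0,E,T,0)$. Subtracting a tangent vector of the orbit, we may take $G$ symmetric. We must show that $\xi=0$.

Differentiate the second equation of (A1) along $\xi$ and cancel $V$. This gives $\omega_0(E^TN+N^TE)=2\nu G$, and hence

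$$\langle E,NG\rangle=(\nu/\omega_0)\|G\|^2. \tag{A16}$$

Let $Q(\cdot,\cdot)$ be the bilinear form of $Q$. The invariance of $L$ gives $\langle\nabla\mathcal H,\xi_G\rangle=2Q(\Theta,\xi_G)$ at every point. The linear map $\Theta\mapsto\xi_G$ is self-adjoint for $Q$. Differentiating at the critical point therefore gives $\langle\mathbf H\xi_G,\cdot\rangle=4Q(\xi_G,\cdot)$. Pairing $\mathbf H\xi=0$ with $\xi_G$ and with $\xi'$ yields

$$Q(\xi_G)=-Q(\xi_G,\xi'),\qquad\tfrac12\langle\xi',\mathbf H\xi'\rangle=2Q(\xi_G). \tag{A17}$$

By the first identity, (A16) and (A4),

$$Q(\xi_G)\le2\nu\|G\|\|S\|\|T\|-\kappa\nu\|G\|^2\le\frac{\nu\|S\|^2}{\kappa}\|T\|^2\le\frac\nu4\|T\|^2 .$$

Along $\xi'$, the second-order term of the fit to layer $m$ is $ET_mC_2^T-C_1T_mE^T-ES_mE^T$. Dropping nonnegative squares and using (A4), we get

$$\tfrac12\langle\xi',\mathbf H\xi'\rangle\ge\kappa\|E\|^2+\nu\|T\|^2-2\tau\sqrt\nu\,\|E\|\|T\|-\tau\sqrt\nu\,\|E\|^2 .$$

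With (A17), this gives $\psi(\|E\|,\|T\|)\le0$. Hence $E=0$ and $T=0$, and (A16) gives $G=0$. The point is therefore a regular minimizer. Condition (3) holds for almost every $X$, so Proposition 2 completes the proof. □

## Appendix B. Verification of the Examples

By convexity in each block, $\mathcal H$ stays at or below its initial value on the segment traversed by an update. The iterates therefore never leave their connected component of a sublevel set.

**Example I.** Write $M=\sigma(\sin\phi,\cos\phi)^T$. Near $\phi=0$, $N=0$, $S=0$, the network term is $\omega_1$ plus a nonnegative quadratic form and terms of order at least three. Minimizing the other terms over $V$ gives, up to a constant,

$$-\frac{\omega_0^2\sigma^2\,[y^2-(y^2-x^2)\sin^2\phi]}{\nu+\omega_0\sigma^2+\omega_0\|N\|^2}+2\nu\sigma^2+\kappa\|N\|^2+\nu S^2 .$$

For small $\nu$, this has a nondegenerate minimum at $\phi=0$, $N=0$, $S=0$ and $\nu+\omega_0\sigma^2=\omega_0y/\sqrt2$. The corresponding point is an isolated critical point and a strict local minimizer of $\mathcal H$, so it attracts a neighborhood. Its value is at least $\omega_1$. In contrast, $C_1=C_2=(1,0)^T$, $S=1$, $V=(x,0)^T$ has value $\omega_0y^2+O(\nu)<\omega_1$. □

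**Example II.** Here $h=2$. If $\det C_1\det C_2=0$, then the network fit and one attribute fit have rank at most one. Hence $\mathcal H\ge\omega_1+\omega_0/2\ge\omega_0+1/4$. Put $a=32\nu$ and $\sigma=a^{-1/2}$, and take

$$C_1=\operatorname{diag}(\sigma,a),\qquad C_2=\operatorname{diag}(\sigma,-a),\qquad S=\begin{pmatrix}0&-\sigma\\ \sigma&0\end{pmatrix},\qquad V=\operatorname{diag}(1/\sigma,0).$$

Then $C_1SC_2^T=A''$ and

$$\mathcal H=\omega_0+\tfrac18+1024\kappa\nu^2+32\nu^2<\omega_0+\tfrac14 .$$

From every nearby starting point, the iterates and their limit therefore satisfy $\det C_1\det C_2<0$. In particular, $C_1\ne C_2$. One of the matrices $C_lV^T$ has nonpositive determinant, so its distance from $I$ is at least one and $\mathcal H\ge\omega_0/2$. The point $(I,I,A'',I)$ has the smaller value $8\nu$. □

**Example III.** By Proposition 1, every second-order critical point has $N=0$ and $M=\sigma(\cos\phi,\sin\phi)^T\ne0$. Minimizing over $S$ and $V$ on $\{N=0\}$ gives

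$$h-\frac{\sigma^4(2-2\sin^4\phi)}{16\nu+4\sigma^4}-\frac{\sigma^2}{16\nu+4\sigma^2}+2\nu\sigma^2 .$$

There are thus finitely many second-order critical points. Each has $\sin\phi=0$ and a singular Hessian, so $D\Psi$ has the eigenvalue $1$ there.

We finish with the classical invariant cone argument [18]. Fix one such point and $\vartheta<1$. Split the space into the spectral subspaces of $D\Psi$ for eigenvalues of modulus less than one and at least one, and use adapted norms. Consider two trajectories in a sufficiently small ball whose difference has a larger second component than first. This property persists, and the norm of the second component is multiplied by at least $(1+\vartheta)/2$ at each step.

Consequently, two points whose trajectories stay in the ball and converge at rate $O(\vartheta^t)$ cannot differ only in the second component. By Fubini's theorem, such points form a null set. Their iterated preimages under $\Psi$ are null by Appendix A.2. Taking the union over rational $\vartheta<1$ and applying Proposition 2 proves the claim. □
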